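# How Strong Is the Strong No Free Lunch Theorem? Optimal Robustness Bounds under Talagrand and Log-Sobolev Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob's Strong No Free Lunch Theorem bounds the adversarial accuracy of every imperfect classifier on data satisfying Talagrand's inequality T₂. It applies once the perturbation exceeds a critical radius. We determine how far it can be improved. At unit noise level, the smallest adversarial error compatible with T₂, test error $b$ and tolerance $\epsilon$ is
$$\min\Big\{1,\ \frac{\log(1+be^{\epsilon^2/2})}{1+\epsilon}\Big\}$$
up to universal factors, for all $b$ and $\epsilon$. Below the critical radius this can be polynomially smaller than the Gaussian value. Above that radius we show that the theorem, and Marton's blowup lemma behind it, are asymptotically exact, including the leading constant.

Under a log-Sobolev inequality the Gaussian isoperimetric bounds do hold, up to constant factors in the probabilities and with no curvature assumption. In particular, Herbst's tail bound $e^{-r^2/2}$ improves to $2(1-\Phi(r))$, and the factor 2 is optimal.

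## 1. Introduction

Impossibility results for adversarial robustness usually have three ingredients:

- The classifier errs on a set of small but positive probability.
- The attacker wins at every point close to that set.
- A functional inequality for the data forces such points to be numerous.

Dohmatob (2019) observed that Talagrand's transportation-cost inequality suffices for the last step. He compared the resulting bound with earlier Gaussian and spherical ones through the approximation $\sqrt{2\log(1/b)}\approx\Phi^{-1}(1-b)$. We ask whether the gap between these bounds comes from the proof, or whether Talagrand's inequality permits more robustness than a Gaussian does.

### 1.1 A toy example showing what is at stake

Let one class have law $\mathcal N(0,1)$, and let the classifier err on a half-line of probability $b$. Its adversarial error at tolerance $\epsilon$ is $\Phi(\Phi^{-1}(b)+\epsilon)$. By Gaussian isoperimetry, no classifier with the same test error does better. Compare this with the general result, whose critical radius is
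$$\epsilon_*=\epsilon_*(b):=\sqrt{2\log(1/b)}.$$

**Theorem 1** (Strong No Free Lunch; Dohmatob, 2019, after Marton, 1996). *If a class satisfies $\mathrm T_2(1)$ and the classifier has error $b>0$ on it, then its adversarial accuracy at any tolerance $\epsilon\ge\epsilon_*$ is at most $e^{-(\epsilon-\epsilon_*)^2/2}$.*

The toy example suggests two improvements as $b\to0$. At $\epsilon=\epsilon_*$ half of the Gaussian class is already fooled, while Theorem 1 says nothing. At $\epsilon=2\epsilon_*$ the theorem bounds the accuracy by $b$, while the Gaussian accuracy is about $b/(4\pi\log(1/b))$. We will see that neither Gaussian behaviour follows from $\mathrm T_2$.

### 1.2 Highlights of the contributions

For data satisfying Talagrand's inequality:

- We find the smallest possible adversarial error, up to universal factors, for every test error and tolerance (Theorem 2). Even at the critical radius, the fraction of fooled points can tend to zero.
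- Beyond the critical radius, we construct distributions attaining Theorem 1 up to a factor $1-o(1)$ (Theorem 3).

For data satisfying the stronger log-Sobolev inequality:

- The adversarial error is at least a universal multiple of the Gaussian one. The accuracy obeys the Gaussian bound with two factors of 2 inserted (Theorem 4).
- Neither factor of 2 can be lowered (Theorem 5).

### 1.3 Notation and terminology

The feature space $(\mathcal X,d)$ is a complete separable metric space, and attacks are measured in $d$. We fix a label $k$ and write $\mu=P_{X|k}$. A Borel classifier $h$ has error set $B=\{h\ne k\}$ and test error $\operatorname{err}(h|k)=\mu(B)$.

The adversarial error $\operatorname{err}_\epsilon(h|k)$ is the probability that the closed $\epsilon$-ball around $X\sim\mu$ meets $B$. We put $\operatorname{acc}_\epsilon=1-\operatorname{err}_\epsilon$ and $d(h|k)=\mathbb E\,d(X,B)$.

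The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write $t_+=\max(t,0)$, and $\asymp$ for equality up to universal positive factors.

### 1.4 Organization of the manuscript

Section 2 states and discusses the theorems. Section 3 reviews related work, Section 4 evaluates the bounds, and Section 5 concludes. Appendix A contains the proofs.

## 2. The theorems

### 2.1 Terminology and background

**Definition 1** (Talagrand property). The law $\mu$ satisfies $\mathrm T_2(\sigma^2)$ if $W_2(\nu,\mu)^2\le2\sigma^2\operatorname{kl}(\nu\|\mu)$ for every probability measure $\nu$.

**Definition 2** (Log-Sobolev property). The law $\mu$ satisfies $\mathrm{LS}(\sigma^2)$ if, for every bounded Lipschitz $g$,
$$\operatorname{Ent}(g^2):=\mathbb E[g^2\log g^2]-\mathbb Eg^2\log\mathbb Eg^2\le2\sigma^2\,\mathbb E|\nabla g|^2 .$$
Here $|\nabla g|(x)=\limsup_{x'\to x}|g(x')-g(x)|/d(x,x')$.

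Rescaling the metric reduces everything to $\sigma=1$, which we assume from now on. For general $\sigma$, measure all distances in units of $\sigma$.

Otto and Villani (2000) showed that LS implies $\mathrm T_2$ with the same constant. Both properties pass to 1-Lipschitz images and to products of Euclidean spaces. On the line, either one implies the Poincaré inequality $\operatorname{Var}G\le\mathbb E(G')^2$ for smooth compactly supported $G$. See Ledoux (2001), Bobkov, Gentil and Ledoux (2001), and Djellout, Guillin and Wu (2004).

For $0<b<1$, let $\operatorname{acc}^{\mathrm T}(b,\epsilon)$ be the supremum of $\operatorname{acc}_\epsilon(h|k)$ over all spaces, all laws satisfying $\mathrm T_2(1)$, and all classifiers with $\operatorname{err}(h|k)\ge b$. Put $\operatorname{err}^{\mathrm T}=1-\operatorname{acc}^{\mathrm T}$, and define $\operatorname{acc}^{\mathrm{LS}}$ and $\operatorname{err}^{\mathrm{LS}}$ likewise. These functions describe the strongest No Free Lunch theorem that each hypothesis can yield.

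### 2.2 Optimal bounds under Talagrand's inequality

**Theorem 2** (Smallest possible adversarial error). *Let*
$$\Psi(b,\epsilon):=\frac{\log(1+be^{\epsilon^2/2})}{1+\epsilon}.$$
*There is a universal constant $C$ such that, for all $0<b<1$ and $\epsilon\ge0$,*
$$\tfrac13\min\{1,\Psi(b,\epsilon)\}\le\operatorname{err}^{\mathrm T}(b,\epsilon)\le C\min\{1,\Psi(b,\epsilon)\}.$$

*Proof.* The lower bound combines the dual form of $\mathrm T_2$ with the Poincaré inequality. The upper bound is an explicit distribution on an interval. See Appendices A.1 and A.3. ∎

**Theorem 3** (Exactness of the blowup bound).

**(A) Two distant atoms.** *For every $\eta>0$ there is $b_0>0$ with the following property. For all $0<a,b\le b_0$, some centered law satisfying $\mathrm T_2(1)$ is supported on*
$$\Big[-\sqrt{2\log(1/a)-2\eta},\ \sqrt{2\log(1/b)-2\eta}\,\Big]$$
*and gives masses $a$ and $b$ to the left and right endpoints.*

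**(B) Adversarial accuracy.** *If $b\to0$ and $\epsilon-\epsilon_*\to\infty$ with $\epsilon/\epsilon_*$ bounded, then*
$$\operatorname{acc}^{\mathrm T}(b,\epsilon)=(1-o(1))\,e^{-(\epsilon-\epsilon_*)^2/2}.$$

*Proof.* See Appendix A.3. ∎

Marton's lemma says that sets of masses $a$ and $b$ are within distance $\sqrt{2\log(1/a)}+\sqrt{2\log(1/b)}$. By part (A), multiplying either mass in this formula by any fixed number larger than 1 makes it false.

The difficulty in both constructions is to verify $\mathrm T_2$ with constant exactly 1. Losing any fixed factor in that constant would change the probabilities by a power of $b$. Lemma 1 in Appendix A.2 gives a criterion that avoids this loss.

### 2.3 Optimal bounds under the log-Sobolev inequality

**Theorem 4** (Gaussian bounds without curvature). *Let $\mu$ satisfy $\mathrm{LS}(1)$.*

**(A) Tails.** *For every 1-Lipschitz $f$ and every $r\ge0$,*
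$$\mu(f\ge\mathbb Ef+r)\le2\bar\Phi(r).$$

**(B) Adversarial accuracy and average distance.** *Let $h$ have test error $b\in(0,1)$, and put $\epsilon_\sharp=\Phi^{-1}(1-b/2)$. Then $d(h|k)\le\epsilon_\sharp$, and*
$$\operatorname{acc}_\epsilon(h|k)\le2\bar\Phi(\epsilon-\epsilon_\sharp)\qquad(\epsilon\ge\epsilon_\sharp).$$

**(C) Adversarial error.** *For a universal $c>0$ and all $\epsilon\ge0$,*
$$\operatorname{err}_\epsilon(h|k)\ge c\,\Phi(\Phi^{-1}(b)+\epsilon).$$

*Proof.* We run Herbst's argument on a function that is constant on the rare set, and keep the gradient term that this saves. See Appendix A.4. ∎

Since $2\bar\Phi(r)\le e^{-r^2/2}$ for $r\ge0$, part (B) improves both the critical radius and the decay in Theorem 1.

**Theorem 5** (The factor 2 is necessary). *For every $\kappa<2$ and all sufficiently large $D,D'$, there is a law with support $[-D',D]$ that satisfies $\mathrm{LS}(1)$ and gives masses at least $\kappa\bar\Phi(D')$ and $\kappa\bar\Phi(D)$ to the endpoints. It is symmetric when $D=D'$.*

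*Proof.* We take a clipped Gaussian, nearly double its atoms, and add a little curvature next to them. See Appendix A.5. ∎

### 2.4 Reading the theorems

The table gives the best achievable performance as $b\to0$, with $0<\theta<1$ fixed.

| | $\mathrm T_2(1)$ | $\mathrm{LS}(1)$ | Gaussian |
|---|---|---|---|
| Error at $\epsilon=\theta\epsilon_*$ | $b^{1-\theta^2+o(1)}$ | $b^{(1-\theta)^2+o(1)}$ | $b^{(1-\theta)^2+o(1)}$ |
| Error at $\epsilon=\epsilon_*$ | $\asymp1/\sqrt{\log(1/b)}$ | $\asymp1$ | $\to1/2$ |
| Accuracy at $\epsilon=2\epsilon_*$ | $\sim b$ | $\sim\dfrac{b}{\pi\log(1/b)}$ | $\sim\dfrac b{4\pi\log(1/b)}$ |

The first two rows follow from Theorems 2 and 4(C), and the first entry of the last row from Theorem 3. For the other two entries, fix $\kappa>0$, solve $\kappa\bar\Phi(D)=b$, and put $D'=2\epsilon_*-D$. Then $\epsilon_*-D\to0$, so $D^2+D'^2=2\epsilon_*^2+o(1)$. The estimate $\bar\Phi(x)\sim\varphi(x)/x$ gives
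$$\kappa\bar\Phi(D')\sim\frac{\kappa^2b}{4\pi\log(1/b)}.$$
Take $\kappa=1$ for the Gaussian, $\kappa=2$ in Theorem 4(B), and $\kappa\uparrow2$ in Theorem 5.

### 2.5 Some consequences

**Attacks at the noise level.** For fixed $\epsilon>0$, Talagrand's inequality allows $\operatorname{err}_\epsilon/\operatorname{err}$ to stay bounded as the classifier improves. The log-Sobolev inequality forces this ratio to infinity.

**The Gaussian quantile.** One cannot replace $\epsilon_*$ by $\Phi^{-1}(1-b)$ in Theorem 1. That would bound the accuracy at $2\epsilon_*$ by $o(b)$, contrary to Theorem 3.

**Average distance to the error set.** Dohmatob's proof gives $d(h|k)\le\epsilon_*+\sqrt{\pi/2}$. Applying $\mathrm T_2$ directly to $\mu(\cdot\,|B)$ gives $d(h|k)\le\epsilon_*$. The centered laws of Theorem 3(A) show that this is optimal to within $o(1/\epsilon_*)$.

**Smooth data in any dimension.** The atoms in our examples are only a convenience. Replace $X$ by $(X+tG)/\sqrt{1+t^2}$, with $G$ an independent standard normal, and append $p-1$ independent standard normal coordinates. Both properties are preserved. Move the decision threshold slightly inside the original support and let $t\to0$. This gives the same sharpness statements for smooth positive densities on Euclidean $\mathbb R^p$ and linear classifiers.

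## 3. Related works

**Adversarial robustness.** Gilmer et al. (2018) and Fawzi et al. (2018) use exact isoperimetry on spheres and in Gaussian latent spaces. Mahloujifar et al. (2019) work with general concentration functions. Dohmatob (2019) introduced the $\mathrm T_2$ formulation studied here.

**Concentration under T₂.** The blowup argument is due to Marton (1996), and the inequality to Talagrand (1996). Gozlan (2009) proved that $\mathrm T_2$ is equivalent to dimension-free Gaussian concentration with the same coefficient in the exponent. That equivalence does not determine the prefactor or the growth of small sets.

Cattiaux and Guillin (2006) first separated $\mathrm T_2$ from LS, and Gozlan (2012) characterized $\mathrm T_2$ on the line. These are the closest precedents for our constructions, and they also treat short and long transports separately. Their criteria lose constant factors in $\sigma$, so they do not give Theorems 2 and 3.

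**Gaussian tails.** For Gaussian measure, the bound in Theorem 4(A) goes back to Cirel'son, Ibragimov and Sudakov (1976). See Bobkov, Götze and Houdré (2001) and Aubrun, Jenkinson and Szarek (2024) for sharp Gaussian and spherical estimates.

Bakry and Ledoux (1996) proved exact Gaussian isoperimetry under the Bakry–Émery curvature condition. Their result already covers strongly log-concave data and spheres. Under a lower curvature bound, Milman (2010) derives isoperimetry from concentration, with a loss in the constants. Under LS alone, the best general tail bound we know of is Herbst's $e^{-r^2/2}$ (see Ledoux, 2001).

## 4. Numerical illustration

The entries below are evaluations of the formulas, not experiments. The last column is the bound of Theorem 4(B) at $\epsilon=2\epsilon_*$, where Theorem 1 gives $b$.

| $b$ | $\Phi^{-1}(1-b)$ | $\epsilon_\sharp$ | $\epsilon_*$ | Accuracy bound under LS |
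|---|---|---|---|---|
| $10^{-2}$ | 2.33 | 2.58 | 3.03 | $4.8\times10^{-4}$ |
| $10^{-4}$ | 3.72 | 3.89 | 4.29 | $2.7\times10^{-6}$ |
| $10^{-6}$ | 4.75 | 4.89 | 5.26 | $1.9\times10^{-8}$ |

## 5. Concluding remarks

Under its own hypothesis, the Strong No Free Lunch Theorem has the right critical radius and the right asymptotic decay. Theorem 2 supplies the missing range of tolerances. The Gaussian picture requires a stronger assumption, and the log-Sobolev inequality is enough.

**Future directions.** Our extremal laws depend on both $b$ and $\epsilon$, and we have not found the optimal curves exactly for fixed $b$. Two concrete questions remain:

- What is the limit of $\operatorname{acc}^{\mathrm T}(b,\epsilon_*+r)$ as $b\to0$ with $r>0$ fixed?
- What is the best constant in Theorem 4(C)?

## A. Proofs

### A.1 The lower bound in Theorem 2

Since $\Psi$ increases with $b$, we may assume $\mu(B)=b$. Put $K=be^{\epsilon^2/2}$. If $K\le2b$, then $\Psi\le2b\le2\operatorname{err}_\epsilon(h|k)$ and we are done. So assume $K>2b$.

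Let $Y=d(\cdot,B)$, $y=(\epsilon-Y)_+$ and $m=\mu(y>0)\le\operatorname{err}_\epsilon(h|k)$. Apply the Poincaré inequality to the law of $y$, using smooth approximations $G$ of the identity on $[0,\epsilon]$ with $0\le G'\le1$ and $G'(0)=0$. This gives $\operatorname{Var}y\le m$. Cauchy–Schwarz gives $(\mathbb Ey)^2\le m\,\mathbb Ey^2$. Together these imply
$$\sqrt{1-m}\;\mathbb Ey\le m.\tag{1}$$
This holds for every $\epsilon>0$, under either $\mathrm T_2(1)$ or $\mathrm{LS}(1)$.

Next we use the duality of Bobkov and Götze (1999). The functions $F=\frac{\epsilon^2}2\mathbf 1_B$ and $G=\frac12(\epsilon^2-Y^2)_+$ satisfy $F(x)\le G(x')+\frac12d(x,x')^2$. Taking $\nu\propto e^F\mu$, we get
$$\log(1-b+K)=\int F\,d\nu-\operatorname{kl}(\nu\|\mu)\le\mathbb EG+\tfrac12W_2(\nu,\mu)^2-\operatorname{kl}(\nu\|\mu)\le\mathbb EG\le\epsilon\,\mathbb Ey .$$
The left side is at least $\log(1+K/2)\ge\frac12\log(1+K)$, so $\mathbb Ey\ge\Psi/2$. By (1), either $m\ge1/3$ or $m\ge\sqrt{2/3}\,\Psi/2\ge\Psi/3$. ∎

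### A.2 A criterion for T₂ with constant one

Let $S$ be a logistic variable, with $M_s:=\mathbb P(S>s)=1/(1+e^s)$. Its density is at most $e^{-s}$, and
$$\tfrac12e^{-s}\le M_s\le e^{-s}\quad(s\ge0),\qquad M_{s+t}\ge e^{-t}M_s\quad(t\ge0).\tag{2}$$
For a bounded nondecreasing function $q$, put $X=q(S)$ and
$$\bar x_s=\mathbb E[X\mid S>s],\qquad J(s)=\mathbb E\Big[e^{(X-\bar x_s)^2/2}\,\mathbf 1\{X\ge q(s_+)+1\}\;\Big|\;S>s\Big].$$

**Lemma 1.** *Suppose that $q$ is $\delta$-Lipschitz with $\delta\le1/4$, and that*
$$J(s)\le\exp\big(-4\delta^2-\pi\sqrt{1-M_s}\big)\quad\text{for all }s\in\mathbb R.\tag{3}$$
*Suppose also that (3) holds for the reflected function $s\mapsto-q(-s)$. Then the law $\mu$ of $X$ satisfies $\mathrm T_2(1)$.*

*Proof.* **Reduction.** Let $s(u)=\log\frac{1-u}u$ and $Q(u)=q(s(u))$. The function $Q$ is nonincreasing, extends continuously to $[0,1]$, and maps Lebesgue measure to $\mu$.

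Since $\mu$ has bounded support, truncation lets us assume that $\nu=g\mu$ with $g$ bounded away from zero and infinity. Let $T$ be the quantile function of the density $g\circ Q$ on $[0,1]$. It is an increasing bi-Lipschitz bijection of $[0,1]$. The function $Q\circ T$ maps Lebesgue measure to $\nu$, and $\operatorname{kl}(\nu\|\mu)=-\int_0^1\log T'$. It therefore suffices to prove, for every such bijection,
$$\frac12\int_0^1(Q\circ T-Q)^2\le-\int_0^1\log T'.\tag{4}$$
Each side is the sum of its values at $\min(T,\mathrm{id})$ and $\max(T,\mathrm{id})$. Reflection exchanges these two cases, so assume $T(u)\le u$.

**Short transports.** We apply the argument of Talagrand (1996) in the coordinate $\theta_u=2\arcsin\sqrt u$. Let $I(u)=\sqrt{u(1-u)}=\frac12\sin\theta_u$. Then $d\theta_u/du=1/I(u)$ and $I'(u)=\cot\theta_u$. Write $v=T(u)$ and set
$$\alpha=I(u)/I(v),\qquad\Gamma(u)=I(u)(\theta_u-\theta_v).$$
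Then $0\le\Gamma(u)\le\pi u\sqrt{1-u}$ and $\Gamma'=(\theta_u-\theta_v)\cot\theta_u+1-\alpha T'$. The inequality $\log(\alpha T')\le\alpha T'-1$ becomes
$$-\log T'\ge c(u)+\Gamma'(u),\tag{5}$$
where
$$c(u)=\log\frac{\sin\theta_u}{\sin\theta_v}-(\theta_u-\theta_v)\cot\theta_u=\int_{\theta_v}^{\theta_u}\frac{\theta-\theta_v}{\sin^2\theta}\,d\theta .$$
Substitute $t=\log\cot(\theta/2)$, for which $\sin\theta=1/\cosh t$. This gives
$$c(u)=\iint_{s(u)/2<t<t'<s(v)/2}\frac{\cosh t}{\cosh t'}\,dt\,dt'.$$
The integrand is at least $e^{-(t'-t)}$ everywhere, and at least 1 when $t'\le0$.

Let $\tau_-,\tau_+$ be the lengths of the negative and positive parts of $[s(u)/2,s(v)/2]$. Let $d_-,d_+$ be the increments of $q$ over the corresponding parts of $[s(u),s(v)]$. Then $\tau_\pm\ge2d_\pm$. Using $\tau-1+e^{-\tau}\ge\tau^2/(2+\tau)$, we obtain, whenever $d_+\le1$,
$$c(u)\ge\tfrac12\tau_-^2+\tau_+-1+e^{-\tau_+}\ge2d_-^2+d_+^2\ge\tfrac12(Q(v)-Q(u))^2.$$

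The function $d_+$ is continuous in $u$ and vanishes at 0 and 1. If it never reaches 1, integrating (5) proves (4). Otherwise let $M\in(0,1)$ be the largest $u$ with $d_+\ge1$, and put $s=s(M)$, so that $M=M_s$. Integrating (5) gives
$$-\int_M^1\log T'\ge\frac12\int_M^1(Q\circ T-Q)^2-\pi M\sqrt{1-M}.\tag{6}$$

**Long transports.** On $[0,T(M)]$ we have $Q\ge q(s_+)+1$. By Jensen's inequality and a change of variables,
$$\int_0^M\Big[\tfrac12(Q\circ T-\bar x_s)^2+\log T'\Big]\le M\log\Big(\frac1M\int_0^{T(M)}e^{(Q-\bar x_s)^2/2}\Big)\le M\log J(s).\tag{7}$$
Both $Q\circ T$ and $Q$ are nonincreasing, so their covariance on $[0,M]$ is nonnegative. The mean of $Q$ there is $\bar x_s$. Hence
$$\int_0^M(Q\circ T-Q)^2\le\int_0^M(Q\circ T-\bar x_s)^2+M\operatorname{Var}(X\mid S>s).\tag{8}$$
The variance is at most $\delta^2\,\mathbb E[(S-s_+)^2\mid S>s]\le8\delta^2$. This follows from (2) when $s\ge0$, and from $\mathbb ES^2=\pi^2/3$ when $s<0$.

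By (6)–(8), the right side of (4) minus its left side is at least
$$-M\big(\log J(s)+4\delta^2+\pi\sqrt{1-M}\big),$$
which is nonnegative by (3). ∎

### A.3 The constructions for Theorems 2 and 3

Write $\langle t\rangle=\min(1,t_+)$. Given $s_0\ge0$, $s_1\ge s_0+2$, $0<\gamma\le1/20$ and $\beta\ge20$, define the *arm*
$$q(s)=\gamma\langle s-s_0\rangle+\frac{(\min(s,s_1)-s_0)_+}\beta+\gamma\langle s-s_1+1\rangle .$$
It is $(\gamma+1/\beta)$-Lipschitz and rises from 0 to the height $D=2\gamma+(s_1-s_0)/\beta$. The first term spreads the mass near the origin, and the last thins the mass next to the endpoint. Put
$$m=M_{s_0},\qquad b=M_{s_1},\qquad K=be^{D^2/2}.$$

**Lemma 2.** *Let $q$ be bounded and nondecreasing, equal to an arm on $[0,\infty)$, with $\mathbb Eq(S)\ge0$. Then $J(s)=0$ for $s\ge s_1$. For $s<s_1$,*
$$J(s)\le12e^{-\beta/7}+\Big(1+\frac6{\beta\gamma}\Big)K\,\frac{e^{-3\beta\bar x_s/2}}{M_s}.\tag{9}$$
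*For $s_0\le s<s_1$, the last fraction is at most $e^{-\beta\gamma/2}/m$.*

*Proof.* The first claim is immediate. The function $s\mapsto\bar x_s$ is nondecreasing and nonnegative. With (2), this gives $q(s_+)\le\bar x_s\le q(s_+)+1$.

Put $w=X-q(s_+)$ and $s'=\max(s,s_0)$. On the event $w\ge1$ we have
$$0\le X-\bar x_s\le w,\qquad S-s'\ge\beta(w-2\gamma)\ge0.9\beta w.$$
We split this event in two.

Where $X-\bar x_s\le3\beta/2$, we have $\frac12(X-\bar x_s)^2\le\frac34\beta w\le\frac56(S-s')$. Since $M_s\ge e^{-s'}/2$, this part contributes to $J(s)$ at most
$$\frac{e^{-s'}}{M_s}\int_{0.9\beta}^\infty e^{-t/6}dt\le12e^{-\beta/7}.$$

The other part is empty unless $D-\bar x_s>3\beta/2$. In that case it is $\{S>t_0\}$ for some $t_0\in(s_0,s_1)$. Let $H(t)=\frac12(q(t)-\bar x_s)^2-t$. On $(t_0,s_1)$ we have $H'\ge\frac32\beta q'-1\ge\frac12$, and $H'\ge\beta\gamma$ if also $t>s_1-1$. Therefore
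$$\int_{t_0}^{s_1}e^H\le e^{H(s_1)}\Big(\frac1{\beta\gamma}+2e^{-\beta\gamma}\Big)\le\frac6{\beta\gamma}\,b\,e^{(D-\bar x_s)^2/2}.$$
The event $S\ge s_1$ adds $be^{(D-\bar x_s)^2/2}$. Since $(D-\bar x_s)^2\le D^2-3\beta\bar x_s$ in this case, dividing by $M_s$ proves (9).

Finally, for $s_0\le s<s_1$, (2) gives $\bar x_s\ge(s-s_0)/\beta+\gamma/e$ and $M_s\ge me^{-(s-s_0)}$. The last claim follows because $3/(2e)>1/2$. ∎

**Proof of the upper bound in Theorem 2.** Let $D_0$ be a large universal constant, and set
$$D=\sqrt{\epsilon^2+D_0^2},\qquad K=be^{D^2/2},\qquad m=\frac{12000\log(1+K)}D.$$
Then $m\le C\Psi(b,\epsilon)$. If $m>1/2$, the trivial bound $\operatorname{err}^{\mathrm T}\le1$ suffices, so assume $m\le1/2$. Then $1+K\le e^D$. Using $\log(1+K)\ge K/(1+K)$, we get
$$m/b\ge e^{D^2/2-D}/D\ge e^{D^2/3}.$$

Take the arm of height $D$ with $M_{s_0}=m$, $M_{s_1}=b$ and $\gamma=1/20$. Since $s_1-s_0\ge\log(m/b)$, it has $\beta\ge D/3$. Its reflection has $J\equiv0$, so only the arm itself needs checking.

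Put $A=\beta\gamma m/2\ge100\log(1+K)$. For $s<s_0$ we have $M_s\bar x_s=\mathbb EX\ge m\gamma/e$. Together with the last claim of Lemma 2, this shows that for every $s<s_1$,
$$K\,\frac{e^{-3\beta\bar x_s/2}}{M_s}\le\sup_{0<M\le1}\frac KMe^{-A/M}\le\frac K{e^A-1}\le\frac1{100}.$$
The middle step uses $e^{A/M}-1\ge(e^A-1)/M$, which holds by convexity.

For large $D_0$, (9) now gives $J(s)\le0.03<e^{-1/4-\pi}$. By Lemma 1, $X$ satisfies $\mathrm T_2(1)$. The classifier that errs on $[D,\infty)$ has test error $b$. Since $\epsilon<D$, its adversarial error is at most $\mathbb P(X>0)=m$. ∎

**Proof of Theorem 3(A).** Put $D=\sqrt{2\log(1/b)-2\eta}$ and $D'=\sqrt{2\log(1/a)-2\eta}$. All limits below are as $\max(a,b)\to0$, uniformly in $s$.

Take two arms with $s_0=0$. The arm $q_1$ has height $D$, end mass $b$ and parameter $\gamma=\min(D,D')^{-1/2}$. The arm $q_2$ has height $D'$, end mass $a$ and a parameter $\gamma'\in[\gamma/2,2\gamma]$. Their remaining parameters satisfy $\beta\ge D/3$ and $\beta'\ge D'/3$. Both arms have $K=e^{-\eta}$.

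The means of $q_1(S)$ and $q_2(S)$ are $\gamma(\mathbb E\langle S\rangle+o(1))$ and $\gamma'(\mathbb E\langle S\rangle+o(1))$. By continuity we can choose $\gamma'$ to make them equal. Let
$$q(s)=q_1(s)-q_2(-s).$$
Then $X=q(S)$ is centered and has the required support and atoms. The Lipschitz constant $\delta$ of $q$ tends to zero, while $\beta\gamma$ and $\beta\gamma'$ tend to infinity.

For $s\ge0$, Lemma 2 gives $J(s)=o(1)$, so (3) holds. For $s<0$, put $z=1-M_s<1/2$. Centering and (2) give
$$\bar x_s\ge M_s\bar x_s=\mathbb E[-X;\,S\le s]\ge z\gamma'/e.$$
Since $1/M_s\le e^{2z}$, (9) yields
$$J(s)\,e^{4\delta^2+\pi\sqrt z}\le o(1)+(1+o(1))\exp\Big(-\eta+\sup_{z\ge0}\big[\pi\sqrt z+2z-\tfrac12\beta\gamma'z\big]\Big).$$
The supremum tends to zero, so the right side is eventually less than 1. The same argument applies to the reflection, with the arms exchanged. Lemma 1 completes the proof. ∎

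**Proof of Theorem 3(B).** The upper bound is Theorem 1. For the lower bound, fix $\eta\in(0,1)$ and keep $D$ as above, so that $D=\epsilon_*-O(\eta/\epsilon_*)$. Apply part (A) with
$$D'=\epsilon-D+\eta/\epsilon_*,\qquad a=e^{-\eta-D'^2/2}\to0.$$
Let the classifier err on $[D,\infty)$. The atom at $-D'$ cannot be attacked, since $D+D'>\epsilon$. As $\epsilon/\epsilon_*$ is bounded, the accuracy is at least $a=\exp(-\frac12(\epsilon-\epsilon_*)^2-O(\eta))$. Now let $\eta\to0$. ∎

### A.4 Proof of Theorem 4

If $Y$ is 1-Lipschitz with values in $[0,\ell]$ and $G\in C^1[0,\ell]$, then
$$\operatorname{Ent}(G(Y)^2)\le2\,\mathbb E\big[G'(Y)^2;\ 0<Y<\ell\big].\tag{10}$$
To see this, clip $Y$ to $[t,\ell-t]$, apply $\mathrm{LS}(1)$, and let $t\downarrow0$.

**Part (A).** We show that every nonnegative 1-Lipschitz $Y$ satisfies
$$\mu(Y=0)\le2\bar\Phi(\mathbb EY).\tag{11}$$
Part (A) is the case $Y=(\mathbb Ef+r-f)_+$, whose mean is at least $r$. Lipschitz functions are integrable by Herbst's bound.

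By truncation we may assume that $Y$ is bounded. Let $D=\mathbb EY$ and $b=\mu(Y=0)$, which we may take to be positive. Put $H(\lambda)=\mathbb Ee^{-\lambda Y}\in[b,1]$. Applying (10) to $G(y)=e^{-\lambda y/2}$ gives
$$\lambda H'-H\log H\le\tfrac12\lambda^2(H-b).$$
Define
$$R(\lambda)=\frac\lambda2-\frac{\log H(\lambda)}\lambda,\qquad\text{so that}\qquad H=\frac{\varphi(R)}{\varphi(\lambda-R)}.$$
The differential inequality says that $R'\ge b/(2H)$, or equivalently
$$\varphi(R)R'\ge\tfrac b2\,\varphi(\lambda-R).\tag{12}$$

We have $R(0+)=D$, and both $R$ and $\lambda-R$ tend to infinity with $\lambda$. Also $H\le1$ gives $R\ge\lambda/2$, hence $\varphi(\lambda-R)\ge\varphi(R)$. Since $R'>0$,
$$\int_0^\infty\varphi(\lambda-R)\,d\lambda\ge\int_0^\infty\varphi(\lambda-R)(1-R')\,d\lambda+\int_0^\infty\varphi(R)R'\,d\lambda=\Phi(D)+\bar\Phi(D)=1.$$
Integrating (12) now gives $\bar\Phi(D)\ge b/2$, which is (11).

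**Part (B).** Apply (11) to $Y=d(\cdot,B)$ to get $\mathbb EY\le\epsilon_\sharp$. Part (A) then gives $\operatorname{acc}_\epsilon(h|k)\le\mu(Y\ge\epsilon)\le2\bar\Phi(\epsilon-\epsilon_\sharp)$.

**Part (C).** We may assume $\epsilon>0$ and $b\le1/2$. Let $y=(\epsilon-d(\cdot,B))_+$ and $m=\mu(y>0)$. We repeat the argument with a hyperbolic sine, which vanishes away from $B$. Hyperbolic functions play a similar role in spectral bounds on distances between sets (Friedman and Tillich, 2000).

Let $U(t)=4\sinh^2(t/2)=e^t(1-e^{-t})^2$. Using $-\log(1-x)\le x/(1-x)$, we find for $t>0$ that
$$tU'-U\log U=2t(1-e^{-t})-2U\log(1-e^{-t})\le2(t+1)(1-e^{-t})\le4t.$$
Put $N(\lambda)=\mathbb E\,U(\lambda y)$ and apply (10) to $2\sinh(\lambda y/2)$. Since $\cosh^2=1+\sinh^2$ and $\mu(y=\epsilon)\ge b$,
$$\lambda N'-N\log N-4\lambda\,\mathbb Ey\le\tfrac12\lambda^2\big(N+4m-be^{\lambda\epsilon}\big).$$
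Fix $z\ge1$. Write $e_\lambda(z)=e^{\lambda z-\lambda^2/2}$ and $L(\lambda)=e_\lambda(z)N(\lambda)$. Then $L(0)=0$ and
$$L'\le\frac{L\log L}\lambda+(4\,\mathbb Ey+2\lambda m)\,e_\lambda(z)-\frac b2\lambda\,e_\lambda(z+\epsilon).\tag{13}$$

Define the increasing function
$$\psi(x)=\int_0^\infty\lambda e_\lambda(x)\,d\lambda=1+\frac{x\Phi(x)}{\varphi(x)}.$$
Suppose that $8m\psi(z)<1$. Then $m<1/8$, and (1) gives $\mathbb Ey\le3m/2$. Also $\int_0^\infty e_\lambda(z)\,d\lambda=\Phi(z)/\varphi(z)\le\psi(z)$. So the middle term of (13) has total integral at most $8m\psi(z)<1$.

The first term of (13) is nonpositive while $L\le1$, so $L$ never reaches 1. Integrating (13) and using $L\ge0$, we get $b\psi(z+\epsilon)\le2$. We have proved that for every $z\ge1$,
$$b\,\psi(z+\epsilon)>2\quad\Longrightarrow\quad m\ge\frac1{8\psi(z)}.\tag{14}$$

On $[0,\infty)$ we have $\psi\asymp1/\bar\Phi$ and $\varphi(x)/\bar\Phi(x)\asymp1+x$. Let $t=\Phi^{-1}(1-b)\ge0$. For a large universal $C_1$, the shift $\Delta=C_1/(1+t)$ therefore satisfies $b\psi(t+\Delta)>2$.

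Apply (14) with $z=z_0+\Delta$, where $z_0=\max(t-\epsilon,1)$. Since $z_0\le1+t$, the shift changes $\bar\Phi(z_0)$ by at most a universal factor. Thus
$$m\ge c'\bar\Phi(z_0)\ge c\,\bar\Phi(t-\epsilon)=c\,\Phi(\Phi^{-1}(b)+\epsilon).\qquad∎$$

### A.5 Proof of Theorem 5

**The law.** Fix $\eta\in(0,1)$ and put $t_0=2+\log(1/\eta)$. For $D,D'>t_0$, let $\Lambda=D-t_0$, $\Lambda'=D'-t_0$ and
$$V(x)=\frac{x^2}2+\frac\eta2(x-\Lambda)_+^2+\frac\eta2(-x-\Lambda')_+^2.$$
Define $\rho,\rho'>0$ by $1/\rho=V'(D)-\Lambda/2$ and $1/\rho'=-V'(-D')-\Lambda'/2$. With $Z$ the normalizing constant, set
$$\mu=\frac1Z\Big(e^{-V}\mathbf 1_{(-D',D)}\,dx+\rho e^{-V(D)}\delta_D+\rho'e^{-V(-D')}\delta_{-D'}\Big).$$
As $D,D'\to\infty$ we have $Z\to\sqrt{2\pi}$ and $\rho\sim2/D$. Hence
$$\mu(\{D\})/\bar\Phi(D)\to2e^{-\eta t_0^2/2},$$
and likewise at the other endpoint. This limit exceeds $\kappa$ when $\eta$ is small. It remains to prove $\mathrm{LS}(1)$.

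**A minimizer.** Following Rothaus (1980), we minimize
$$\frac2Z\int_{-D'}^D(g')^2e^{-V}dx-\int g^2\log g^2\,d\mu$$
over $g\in H^1[-D',D]$ with $\int g^2d\mu=1$. The second integral is at most $\log\|g\|_\infty^2$, and $\|g\|_\infty\le1+\sqrt{D+D'}\,\|g'\|_{L^2(dx)}$. So minimizing sequences are bounded in $H^1$. By compactness of $H^1\subset C[-D',D]$, a minimizer $g\ge0$ exists.

Suppose that $\mathrm{LS}(1)$ fails. Then the minimum is negative, so $g$ is not constant. Multiplying $g$ by a positive constant absorbs the Lagrange multiplier. The Euler–Lagrange equations then say that $g$ is $C^2$ and
$$2(g''-V'g')+g\log g^2=0,\qquad2g'(D)=\rho\,g(D)\log g(D)^2,$$
with the reflected condition at $-D'$. At any zero of $g$ we would also have $g'=0$, and Osgood's uniqueness theorem would force $g\equiv0$. Thus $g>0$.

Put $F=\log g^2$ and $\xi=F'$. The equations become
$$\xi'+\tfrac12\xi^2-V'\xi+F=0,\qquad\xi(D)=\rho F(D).\tag{15}$$
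So $\xi'$ is Lipschitz, and almost everywhere
$$\xi''+(\xi-V')\xi'=(V''-1)\xi.\tag{16}$$
It follows that $P=e^{F-V}\xi\xi'$ is nondecreasing, because
$$P'=e^{F-V}\big((\xi')^2+(V''-1)\xi^2\big)\ge0.\tag{17}$$

**The sign of $P$ near the endpoints.** We claim that $P(x_+)\le0$ for some $x_+\in(\Lambda,D]$. Suppose not. Then $r=\xi'/\xi$ is finite and positive on $(\Lambda,D]$. Put $w=\xi+2r$. By (15), $F=\xi(V'-w/2)$, so the boundary condition and the choice of $\rho$ give $w(D)=\Lambda$. By (16),
$$r'=r(V'-w+r)+\eta,\qquad w'=r(2V'-w)+2\eta.$$
Wherever $w=\Lambda$ we have $w'>0$. Since $w(D)=\Lambda$, it follows that $w\le\Lambda$ throughout $(\Lambda,D]$. Therefore
$$r'\ge r^2+(x-\Lambda)r+\eta.$$
The last term gives $r(\Lambda+1)\ge\eta$. The middle term then gives $r'\ge r$ over the next interval of length $\log(1/\eta)$, so $r(D-1)\ge1$. The first term gives $(1/r)'\le-1$, so $1/r(D)\le0$. This contradiction proves the claim.

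By reflection, $P(x_-)\ge0$ for some $x_-\in[-D',-\Lambda')$. Since $P$ is nondecreasing, it vanishes on $[x_-,x_+]$. By (17), $\xi=0$ on $(\Lambda,x_+)$. Uniqueness for (16) then gives $\xi\equiv0$, so $g$ is constant. This is a contradiction, and $\mu$ satisfies $\mathrm{LS}(1)$. ∎
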